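\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Stop}{\textnormal{\textsc{Stop}}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{\LARGE \bf Undetectable Switching: A Safeguard for Any Pausable Controller of a Linearly Parameterized Gaussian Plant}
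\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant can be protected from an uncertified controller by switching to a stabilizing fallback whenever a threshold is crossed. If the controller has memory, as a learning algorithm does, each intervention also alters its data, and its own guarantees cease to apply. We show that the interventions can be hidden completely without knowing the plant parameters. We consider fully observed plants that are linear in unknown parameters, with known and possibly nonlinear $C^1$ features and Gaussian noise of unknown covariance. We assume a randomized stabilizing fallback, and a controller that can be paused and sees only the states passed to it. We construct a switching strategy under which the data seen by any such controller have \emph{exactly} the law of the unprotected closed loop, while the expected cost of the real plant stays bounded. The main tool is a random dwell time that returns the unknown plant to the controller with the correct distribution. For linear plants, the performance loss decays super-exponentially in the threshold for every controller whose unprotected trajectory has uniformly sub-Gaussian tails. Also for linear plants, we prove that such a guarantee can hold uniformly over bounded costs only if the interventions are nearly undetectable, and that a safe and undetectable strategy must pause the controller.
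\end{abstract}

\section{INTRODUCTION}

Controllers learned from data seldom come with a stability certificate. Lu and Mo~\cite{lumo} proposed to run such a controller anyway, and to hand the plant to a known stabilizing gain for $t$ steps whenever the state norm reaches a threshold $M$. For a linear Gaussian plant and a static linear controller, they proved that the cost is then always bounded, and that a stabilizing controller loses only $O(t^{1/4}e^{-\mathrm{constant}\cdot M^2})$ when $t$ is large enough. They suggested that switching could serve as a plug-and-play layer for learning schemes in general, and left more general plants as an open direction.

The obstacle to this program is memory. A learning algorithm, a recurrent network or an integrator remembers that the plant did not respond to its commands. Whatever was known about it concerned the unprotected loop, which it is no longer running. Making interventions rare does not help, since one intervention can change all later behavior (Example~\ref{ex:windup}). A plug-and-play layer should therefore override the controller without the controller being able to tell. This appears to require an exact model. During an intervention the controller must be shown what the unknown plant would have done, and afterwards the real plant must be brought to the very state that the controller is shown.

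We prove that both can be done exactly, with no knowledge of the parameters. The plant is $x_{k+1}=\Theta\phi(x_k,u_k)+w_k$, where the $C^1$ feature map $\phi$ is known, while $\Theta$ and the covariance of the Gaussian noise are not. The state is measured, and the fallback is randomized and satisfies a Lyapunov condition with unknown constants. The controller is any causal algorithm that can be paused and has no other access to the plant or to a clock. Our results in this setting are as follows.
\begin{enumerate}
\item The proposed strategy is \emph{transparent}: the whole infinite sequence of data seen by the controller has the same law as without the safeguard (Theorem~\ref{thm:transparent}). Even a controller that knows the plant and the strategy cannot detect it.
\item The expected cost of the real plant is \emph{bounded}, uniformly over time and over all controllers (Theorem~\ref{thm:safe}).
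\item The performance loss is bounded in terms of the marginal tails of the unprotected trajectory (Theorem~\ref{thm:loss}). For linear plants and uniformly sub-Gaussian tails it is $O(e^{-\mathrm{constant}\cdot M^2})$, with no linearity, stationarity or mixing assumption on the controller. With growing thresholds, the \emph{total} loss is finite on almost every run that eventually respects them and does not diverge (Theorem~\ref{thm:growing}).
\item For linear plants, the main features of the design are necessary. A loss bound that is uniform over bounded costs forces near-transparency (Theorem~\ref{thm:needtransparent}). Transparency with bounded cost forces pausing, and for a static stabilizing gain our overhead is within a constant factor of the least possible (Theorem~\ref{thm:lower}).
\end{enumerate}
These are statements about what is achievable and at which rate. The constants depend on the plant, are not optimized, and can be very large in high dimension.

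\subsection*{Related Works}

\paragraph*{Switching safeguards}
The use of a trusted fallback goes back at least to the Simplex architecture~\cite{sha}. The closest works are~\cite{lumo} and its extensions to heavy-tailed noise~\cite{lumo2} and partial observation~\cite{lumo3}. We take the threshold trigger and the two criteria, bounded cost and small loss, from these papers, whose loss bounds concern linear controllers on linear plants. The schemes in~\cite{wintz,bolychev} cover nonlinear systems and preserve the stability or goal-reaching property of the fallback. They do not preserve the law of the controller's data. In adaptive LQR, a cutoff has been analyzed jointly with one particular learner~\cite{wang}.

\paragraph*{Hiding interventions}
Showing the controller the response it would have obtained is the principle of model recovery anti-windup~\cite{teel}, which relies on a plant model. Safe interruptibility~\cite{orseau} asks that interruptions not bias a learner, and was established asymptotically for particular agents. Our guarantee is exact and covers all controllers, within the stated class of plants.

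\paragraph*{Simulation from data}
Forming new transitions as linear combinations of recorded ones is the idea of the fundamental lemma~\cite{willems}; see~\cite{pan} for a stochastic version. That unit-norm weights preserve Gaussian noise is classical for fixed regression designs~\cite{hansen}, and logged data have been replayed to learning algorithms in~\cite{mandel}. Lemma~\ref{lem:draw} uses these ideas. They do not apply directly to a running plant, where later regressors depend on earlier noise, and they give no way to reconnect the plant to the controller.

\paragraph*{Stopping rules for Markov chains}
Nummelin splitting~\cite{nummelin} produces exact regenerations, but needs the transition density. An unknown \emph{finite} chain can be stopped exactly in equilibrium~\cite{agt,lovasz}, whereas this is impossible for the class of all countable chains~\cite{agt}. Our main tool, Theorem~\ref{thm:stop}, is a rule of this kind for a continuous state space. Its target is the law of a transition that the plant never made, conditioned on a small ball.

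\subsection*{Outline}

Section~\ref{sec:problem} states the problem and the strategy. Section~\ref{sec:theory} constructs the two subroutines and proves the guarantees. Section~\ref{sec:necessity} gives the converse results, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean and induced norms, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\rho(\cdot)$ for the spectral radius, $\vol$ for Lebesgue measure and $\one$ for an indicator. The letter $C$ denotes positive constants that may change from line to line. They depend only on the plant, the fallback and the quantities $V,\lambda,b$ in Assumption~\ref{as}, and never on the controller, the threshold or the horizon.

\section{PROBLEM FORMULATION AND PROPOSED SWITCHING STRATEGY}\label{sec:problem}

Let $z_k=(x_k,u_k)\in\RR^{n}\times\RR^m$ collect the state and the input of the plant
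\begin{equation}
x_{k+1}=\Theta\phi(z_k)+w_k,\qquad x_0=0,
\label{eq:plant}
\end{equation}
where $w_k\sim N(0,W)$ are i.i.d.\ and $W\succ0$. The map $\phi:\RR^{n+m}\to\RR^d$ is known and continuously differentiable. Without loss of generality its components are linearly independent functions. The matrices $\Theta,W$ are unknown, and $p(\cdot|z)$ denotes both the law $N(\Theta\phi(z),W)$ and its density. Performance is measured by
\begin{equation*}
J=\limsup_{T\to\infty}\frac1T\,\E\sum_{k<T}c(z_k),
\end{equation*}
where the stage cost $c\ge0$ is measurable.

A \emph{fallback step} draws $u_k$ from a known density $q(\cdot|x_k)$, where $q(z):=q(u|x)$ is positive and continuous in $z=(x,u)$. The fallback is stabilizing in the following sense.

\begin{assumption}\label{as}
There are a continuous function $V\ge1$ with bounded sublevel sets and constants $\lambda\in(0,1)$, $b>0$ such that a fallback step from any state $x$, with input $u$ and next state $x^+$, satisfies
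\begin{equation}
\E V(x^+)\le\lambda V(x)+b,\quad \E\big[c(z)+\|\phi(z)\|^2\big]\le V(x).
\label{eq:drift}
\end{equation}
Moreover, for every $M>0$,
\begin{equation*}
\bar b(M):=\sup_{\|z\|\le M}\Big(c(z)+\int V(y)p(y|z)\,dy\Big)<\infty .
\end{equation*}
\end{assumption}

The strategy uses none of $V,\lambda,b,c$. By the \emph{linear case} we mean $\phi(z)=z$, $\Theta=[A\ B]$ and $q(\cdot|x)=N(K_0x,\sigma^2I)$, where $\rho(A+BK_0)<1$ and $\sigma>0$. Unless stated otherwise, the cost is then $x^TQx+u^TRu$ with $Q,R\succ0$. This is the setting of~\cite{lumo} with probing noise added to the fallback. Assumption~\ref{as} holds with $V$ a multiple of $1+x^TP_0x$, where $P_0$ is a Lyapunov matrix of $A+BK_0$, and $\bar b(M)=O(1+M^2)$. It continues to hold if bounded $C^1$ features are appended to $\phi$.

A \emph{primary controller} $\pi$ is any sequence of measurable maps
\begin{equation*}
\tilde u_i=\pi_i(\tilde x_0,\dots,\tilde x_i,\vartheta),
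\end{equation*}
where $\vartheta$ is a private random seed, independent of all other randomness. The $\tilde x_i$ are the states passed to the controller, with $\tilde x_0=0$. We call $\tilde z_i=(\tilde x_i,\tilde u_i)$ the $i$-th \emph{query} and $\tilde x_{i+1}$ its \emph{answer}. The controller waits for each answer and does not see how many plant steps elapse meanwhile. This is what we mean by pausable. In the \emph{unprotected loop}, every query is applied to the plant and answered by the next state. We denote its trajectory by $z_i^\pi$ and its cost by $J^\pi$.

A \emph{safeguard} is a causal randomized algorithm that observes the plant, chooses its inputs and answers the queries. It may not depend on $\Theta,W,c$, and it accesses $\pi$ only through one sequence of queries. Almost surely, it must make infinitely many plant steps and answer every query. It is \emph{transparent} at $(\Theta,W)$ if, for every $\pi$, the sequence $(\vartheta,\tilde z_0,\tilde z_1,\dots)$ has the same law as $(\vartheta,z_0^\pi,z_1^\pi,\dots)$.

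The proposed safeguard is Algorithm~\ref{alg:main}, and $J^{\pi,M}$ denotes its cost. It involves the ball
\begin{equation}
\cB(\zeta)=\Big\{y\in\RR^n:\|y\|\le\frac{\delta}{1+\|\phi(\zeta)\|}\Big\},
\label{eq:ball}
\end{equation}
where $\delta>0$ depends only on $\phi$, and two subroutines that make only fallback steps:
\begin{itemize}
\item $\Draw(\zeta)$ computes a sample from $p(\cdot|\zeta)$.
\item $\Stop(\zeta)$ runs the plant until a random time at which its \emph{actual state} has the law $p(\cdot|\zeta)$ conditioned on $\cB(\zeta)$, and returns that state.
\end{itemize}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithm}[!htbp]
\begin{algorithmic}[1]
\Require Query $\zeta=(\tilde x,\tilde u)$, threshold $M$, flag $\xi$ (initially $0$)
\Ensure Answer $y$, updated flag $\xi$
\If{$\xi=0$ and $\|\zeta\|\le M$}
  \State apply $\tilde u$; $y\gets$ next plant state \Comment{live query}
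\Else
  \State $\xi\gets1$, $y\gets\Draw(\zeta)$ \Comment{diverted query}
  \If{$y\in\cB(\zeta)$}
    \State $y\gets\Stop(\zeta)$, $\xi\gets0$ \Comment{hand-back}
  \EndIf
\EndIf
\end{algorithmic}
\caption{Transparent switching strategy}
\label{alg:main}
\end{algorithm}

After the threshold is crossed, the controller thus operates a virtual plant while the real one runs under the fallback. When a virtual answer falls in $\cB(\zeta)$, it is replaced by a real state with the same conditional law, and the controller is connected again. Whenever $\xi=0$, the plant state equals the state last passed to the controller.

\begin{example}\label{ex:windup}
Take $x_{k+1}=u_k+w_k$ with $W=Q=R=1$ and $K_0=0$, and the controller
\begin{equation*}
\tilde u_i=\eta_i,\qquad \eta_{i+1}=\tfrac32\eta_i-\tfrac9{16}\tilde x_i,\qquad\eta_0=0 .
\end{equation*}
Both poles of the unprotected loop equal $3/4$, so $J^\pi<\infty$. Now apply the rule of~\cite{lumo}, which was designed for static gains, and pause the controller while the fallback acts. The controller then sees only states with $|\tilde x_i|<M$. With positive probability, a run of states in $[M/2,M)$ pushes $|\eta_i|$ above $2M$. From then on, each query multiplies $|\eta_i|$ by at least $\frac32-\frac9{32}>1$. Queries keep occurring with positive frequency, because the state after a fallback period is a fresh noise sample. Hence $J=\infty$ for every threshold and every dwell time: the safeguard has destabilized a stable loop. Under Algorithm~\ref{alg:main}, the same controller loses only $O(e^{-\mathrm{constant}\cdot M^2})$, by Corollary~\ref{cor:loss}.
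\end{example}

\section{MAIN THEORETICAL RESULTS}\label{sec:theory}

Assumption~\ref{as} is in force throughout this section. The \emph{price} of a subroutine call is the sum of $V(x_k)$ over the plant steps that it makes. The price bounds the duration of the call, since $V\ge1$. The decision to make a fallback step always precedes the drawing of its input. By~\eqref{eq:drift}, the expected price therefore also bounds the expected sum of $c+\|\phi\|^2$ over the call.

We will use a standard consequence of a drift inequality (cf.~\cite{meyn}) twice.

\begin{lemma}\label{lem:drift}
Let $U_j\ge0$ be adapted to a filtration $(\cG_j)_{j\ge0}$, let $N\ge1$ be a stopping time, and let $\lambda'\in(0,1)$ and $b',\beta>0$. Suppose that $\E[U_{j+1}|\cG_j]\le\lambda'U_j+b'$ on $\{N>j\}$, and that $\PP(N=j+1|\cG_j)\ge\beta$ on the event $E_j=\{N>j,\ U_j\le2b'/(1-\lambda')\}$. Then
\begin{equation*}
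\E\Big[\sum_{j<N}U_j\,\Big|\,\cG_0\Big]\le\frac{2(U_0+b'/\beta)}{1-\lambda'} .
\end{equation*}
\end{lemma}

\begin{proof}
On $\{N>j\}$ we have
\begin{equation*}
\tfrac12(1-\lambda')U_j\le U_j-\E[U_{j+1}|\cG_j]+b'\one_{E_j}.
\end{equation*}
Sum over $j<\min(N,L)$, take expectations given $\cG_0$, and let $L\to\infty$. The differences telescope to at most $U_0$. Finally, $\beta\sum_j\PP(E_j|\cG_0)\le\sum_j\PP(N=j+1|\cG_0)\le1$.
\end{proof}

\subsection{A dwell time with an exact exit distribution}

This subsection constructs $\Stop$. Let $s(z,y)=vv^T$, where $v=(\phi(z),y)\in\RR^{d+n}$. Then
\begin{equation}
p(y|z)=\gamma\,e^{\langle H,s(z,y)\rangle},
\label{eq:expfam}
\end{equation}
with the unknown quantities $\gamma=\det(2\pi W)^{-1/2}$ and $H=-\frac12[-\Theta\ \ I]^TW^{-1}[-\Theta\ \ I]$. The parameters thus enter the likelihood of a path only through the sum of $s$ along it. We will accept a fallback path ending at $y$ when this sum equals $s(\zeta,y)$ plus a remainder in a set that does not depend on $y$. With a suitable acceptance probability, integrating out the remainder leaves an unknown constant times $p(y|\zeta)$. The constant affects only the waiting time.

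\emph{The path statistic.} Let $\cL$ be the linear span of all partial derivatives of
\begin{equation}
s(z,x')+s(z',y)
\label{eq:triple}
\end{equation}
with respect to the coordinates of $z'=(x',u')$, evaluated at all triples $(z,z',y)$. Choose $D=\dim\cL$ of these derivatives that form a basis, and use it to identify $\cL$ with $\RR^D$. Each chosen derivative comes with a triple $(z,z',y)$ and a marked coordinate of $z'$. Concatenating the $D$ blocks $z,z',(y,0)$ gives a reference path $\omega_*$ of $\ell=3D$ state--input pairs.

For a pair $a_0$, a path $\omega=(a_1,\dots,a_\ell)$ with $a_j=(x^j,u^j)$, and a final state $x^{\ell+1}=y$, define
\begin{align}
S(a_0,\omega,y)&=\textstyle\sum_{j=0}^{\ell}s(a_j,x^{j+1}),\notag\\
F&=S(a_0,\omega,y)-S(a_0,\omega_*,0)\notag\\
&\qquad-s(\zeta,y)+s(\zeta,0).\label{eq:F}
\end{align}
Write $\omega=(\omega',\omega'')$, where $\omega'\in\RR^D$ collects the marked coordinates.

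\begin{lemma}\label{lem:chart}
The matrix $F$ always lies in $\cL$, and $\partial F/\partial\omega'$ depends only on $\omega$. There are $0<\delta\le r\le1$, depending only on $\phi$, with the following properties.
\begin{enumerate}
\item $\|\partial F/\partial\omega'-I\|\le1/2$ on the set $\Omega$ where $\|\omega'-\omega'_*\|\le r$ and $\|\omega''-\omega''_*\|\le r$.
\item For every $\zeta$, whenever
\begin{equation}
\|a_0\|\le\delta,\quad\|\omega''-\omega_*''\|\le\delta,\quad y\in\cB(\zeta),
\label{eq:window1}
\end{equation}
the map $\omega'\mapsto F$ is a bijection from the set
\begin{equation}
\{\omega':\|\omega'-\omega'_*\|\le r,\ \|F\|\le r/4\}
\label{eq:window2}
\end{equation}
onto $\{f\in\RR^D:\|f\|\le r/4\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j\le\ell$, the pair $a_j$ enters $S$ through an expression of the form~\eqref{eq:triple}. Integrating along a segment shows that changing $a_j$ changes $S$ by an element of $\cL$. Hence $S(a_0,\omega,y)$ modulo $\cL$ does not depend on $\omega$. Modulo $\cL$, we may therefore replace both $\omega$ and $\omega_*$ in~\eqref{eq:F} by one path whose last pair is $\zeta$. The right side then vanishes, so $F\in\cL$.

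Each marked coordinate belongs to the middle pair of a block. Thus $\partial F/\partial\omega'$ depends only on $\omega$, and it equals $I$ at $\omega_*$ by the choice of basis. Continuity gives $r$ as in~1).

For $y\in\cB(\zeta)$ and $\delta\le1$,
\begin{equation}
\|s(\zeta,y)-s(\zeta,0)\|_F\le2\|\phi(\zeta)\|\|y\|+\|y\|^2\le3\delta .
\label{eq:small}
\end{equation}
By~\eqref{eq:small} and the continuity of $S$, we can choose $\delta\le r$, independently of $\zeta$, so that~\eqref{eq:window1} implies $\|F\|\le r/4$ at $\omega'=\omega'_*$. Let $\|f\|\le r/4$. The map $\omega'\mapsto\omega'-F+f$ is $\frac12$-Lipschitz on the ball $\|\omega'-\omega'_*\|\le r$ and moves its center by at most $r/2$. It is therefore a contraction of this ball into itself, and $F=f$ has exactly one solution there.
\end{proof}

\emph{The rule.} $\Stop(\zeta)$ repeats the following trial until one is accepted. Make one fallback step, and then $\ell+1$ more. Let $a_0,a_1,\dots,a_\ell$ be the state--input pairs of the latter steps and let $y$ be the state reached. Reject unless~\eqref{eq:window1} holds and $\omega'$ lies in the set~\eqref{eq:window2}. Otherwise accept with probability
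\begin{equation}
\varepsilon_0\,\frac{|\det(\partial F/\partial\omega')|}{\prod_{j=1}^\ell q(a_j)},\qquad
\varepsilon_0=\Big(\frac23\Big)^{D}\min_{\omega\in\Omega}\prod_{j=1}^\ell q(a_j).
\label{eq:accept}
\end{equation}
This number is at most one by Lemma~\ref{lem:chart}. The rule involves only $\phi$, $q$, $\zeta$ and the observed path.

\begin{theorem}\label{thm:stop}
Let $\Stop(\zeta)$ be called at plant state $x$. Conditionally on the entire history before the call, it terminates almost surely, the final plant state has the law $p(\cdot|\zeta)$ conditioned on $\cB(\zeta)$, and the expected price is at most
\begin{equation*}
C\big(V(x)+1/\vol\cB(\zeta)\big),
\end{equation*}
where $C$ does not depend on $x$ or $\zeta$.
\end{theorem}

\begin{proof}
Consider one trial. Given $a_0$ and everything before it, the pair $(\omega,y)$ has the density
\begin{equation*}
\gamma^{\ell+1}e^{\langle H,S(a_0,\omega,y)\rangle}\prod_{j=1}^{\ell}q(a_j).
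\end{equation*}
By~\eqref{eq:expfam} and~\eqref{eq:F},
\begin{equation*}
e^{\langle H,S(a_0,\omega,y)\rangle}=e^{\langle H,S(a_0,\omega_*,0)\rangle}\,e^{\langle H,F\rangle}\,\frac{p(y|\zeta)}{p(0|\zeta)} .
\end{equation*}
Multiply the density by the acceptance probability and integrate over $\omega$. The factors $q(a_j)$ cancel. By Lemma~\ref{lem:chart}, the determinant in~\eqref{eq:accept} turns the integral over $\omega'$ into an integral over $f=F$ on a fixed ball. The result no longer depends on $\omega''$, which ranges over a ball of some fixed volume $v_\delta$. Therefore
\begin{equation}
\PP(\text{accept},\,y\in dy\,|\,a_0)=h(a_0)\,\frac{p(y|\zeta)}{p(0|\zeta)}\,\one_{\cB(\zeta)}(y)\,dy,
\label{eq:factor}
\end{equation}
where $h(a_0)=0$ for $\|a_0\|>\delta$, and otherwise
\begin{equation*}
h(a_0)=\varepsilon_0v_\delta\gamma^{\ell+1}e^{\langle H,S(a_0,\omega_*,0)\rangle}\int_{\|f\|\le r/4}e^{\langle H,f\rangle}df .
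\end{equation*}
Averaging~\eqref{eq:factor} over the past and summing over the trials, we find that the law of the final state, on the event of termination, is a multiple of $p(\cdot|\zeta)\one_{\cB(\zeta)}$. It remains to bound the price, which also proves termination.

Let $X_j$ be the state at the start of trial $j\ge0$, and let $N$ be the number of trials. Put $b'=b/(1-\lambda)$. By~\eqref{eq:drift}, given the history at the start of trial $j$, the mean of $V(X_{j+1})$ is at most $\lambda V(X_j)+b'$, and the mean price of the trial is at most $(\ell+2)(V(X_j)+b')\le CV(X_j)$.

The densities $p$ and $q$ are positive and continuous. Hence the conditional probability of $\|a_0\|\le\delta$ is at least $1/C$ when $X_j$ lies in the bounded set $\{V\le2b'/(1-\lambda)\}$. We also have $h\ge1/C$ for $\|a_0\|\le\delta$, and $p(y|\zeta)/p(0|\zeta)\ge e^{-3\|H\|_F}$ on $\cB(\zeta)$ by~\eqref{eq:small}. By~\eqref{eq:factor}, a trial started in that set is accepted with probability at least $\vol\cB(\zeta)/C$. Lemma~\ref{lem:drift} with $U_j=V(X_j)$ completes the proof.
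\end{proof}

In particular, after $\Stop(0)$ the plant state has a fixed law and is independent of everything that preceded the call. A fixed dwell time achieves this only approximately.

\subsection{The strategy is transparent with any $\pi$}

The subroutine $\Draw(\zeta)$ first calls $\Stop(0)$. It then repeats the following cycle for $j=1,2,\dots$: make two fallback steps, record the feature vector $\phi_j$ and the resulting state $y_j$ of the second step, and call $\Stop(0)$. It ends after the first cycle $N>d$ for which $\Phi=[\phi_1\ \cdots\ \phi_N]$ satisfies
\begin{equation*}
\Phi\Phi^T\succeq\phi(\zeta)\phi(\zeta)^T .
\end{equation*}
This inequality implies that $\Phi g=\phi(\zeta)$ has a solution of norm at most one. Since $N>d$, adding a kernel vector gives a solution with $\|g\|=1$, which we choose as a measurable function of $(\Phi,\zeta)$. The output is $\sum_{j\le N}g_jy_j$.

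\begin{lemma}\label{lem:draw}
Let $\Draw(\zeta)$ be called at plant state $x$. Conditionally on the entire history before the call, its output has law $p(\cdot|\zeta)$, and its expected price is at most $C(V(x)+\|\phi(\zeta)\|^2)$. It leaves the plant in $\cB(0)$.
\end{lemma}

\begin{proof}
Imagine that the cycles continue forever, and write $y_j=\Theta\phi_j+e_j$. Each cycle is preceded by a call of $\Stop(0)$, and all earlier records are made before that call. By Theorem~\ref{thm:stop}, the pairs $(\phi_j,e_j)$ are i.i.d.\ and independent of the history before $\Draw$. Within a pair, $e_j\sim N(0,W)$ is independent of $\phi_j$. The sequence $(e_j)$ is thus independent of the whole sequence $(\phi_j)$, which determines $N$ and $g$. Given $(\phi_j)$, the output $\Theta\phi(\zeta)+\sum_jg_je_j$ has law $N(\Theta\phi(\zeta),W)$, because $\|g\|=1$.

The state--input pair of a recorded step has a positive density, and the components of $\phi$ are continuous and linearly independent. Hence there is $\alpha>0$ such that $\sum_{j\le d}\phi_j\phi_j^T\succeq\alpha I$ with probability at least $\alpha$. The call ends once $\lceil\|\phi(\zeta)\|^2/\alpha\rceil$ disjoint groups of $d$ cycles have this property and $N>d$. Therefore $\E N\le C(1+\|\phi(\zeta)\|^2)$.

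The initial call of $\Stop(0)$ has expected price at most $CV(x)$. Each cycle starts in $\cB(0)$, so its conditional expected price is at most $C$, by~\eqref{eq:drift} and Theorem~\ref{thm:stop}. Whether a cycle is run is known when it starts, so the cycles together have expected price at most $C\,\E N$.
\end{proof}

Let $\cF_i$ be the entire history, including $\vartheta$ and all plant steps, up to the moment when query $i$ is issued.

\begin{theorem}\label{thm:transparent}
Under Assumption~\ref{as}, for every primary controller and every $i$, the answer $\tilde x_{i+1}$ given by Algorithm~\ref{alg:main} has conditional law $p(\cdot|\tilde z_i)$ given $\cF_i$. In particular, Algorithm~\ref{alg:main} is transparent. Both statements remain true if the test $\|\tilde z_i\|\le M$ is replaced by any $\cF_i$-measurable test.
\end{theorem}

\begin{proof}
Every query is answered in finite time, by Theorem~\ref{thm:stop} and Lemma~\ref{lem:draw}. Whether query $i$ is live is determined by $\cF_i$. If it is, the plant is at $\tilde x_i$ and receives $\tilde u_i$, so the claim follows from~\eqref{eq:plant}. Otherwise, let $\zeta=\tilde z_i$ and $\cB=\cB(\zeta)$. For a Borel set $E$, Lemma~\ref{lem:draw} and Theorem~\ref{thm:stop} give
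\begin{align*}
\PP(\tilde x_{i+1}\in E|\cF_i)&=p(E\setminus\cB|\zeta)+p(\cB|\zeta)\frac{p(E\cap\cB|\zeta)}{p(\cB|\zeta)}\\
&=p(E|\zeta).
\end{align*}
The same conditional laws define the unprotected loop, so the joint laws agree by induction on $i$.
\end{proof}

Every probabilistic statement about the controller's data and internal variables therefore carries over unchanged, when time is counted in queries. Examples are the consistency of its estimates and the coverage of its confidence sets. By the last sentence of the theorem, the interruptions may also come from another safety monitor or from an operator.

\subsection{Cost of the plant is bounded with any $\pi$}

\begin{theorem}\label{thm:safe}
Under Assumption~\ref{as}, for every primary controller and every $k$, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\E c(z_k)\le V(0)+\bar b(M)+\frac{b+\bar b(M)}{1-\lambda}.
\label{eq:safe}
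\end{equation}
The same bound holds for $J^{\pi,M}$. In the linear case it is $O(1+M^2)$.
\end{theorem}

\begin{proof}
Each plant step is either a fallback step or a live step with $\|z_k\|\le M$, and its type is decided beforehand. Hence
\begin{equation*}
\E V(x_{k+1})\le\lambda\E V(x_k)+b+\bar b(M),
\end{equation*}
which gives $\E V(x_k)\le V(0)+(b+\bar b(M))/(1-\lambda)$. Likewise, $\E c(z_k)\le\bar b(M)+\E V(x_k)$.
\end{proof}

\subsection{Upper bound on the performance loss}

Let the \emph{overhead} $O_T$ be the total price of the calls made for the first $T$ queries. It also bounds the number of plant steps for which the controller has been paused. Define
\begin{equation*}
\psi(z)=V(x)+\|\phi(z)\|^2+\|u\|,
\end{equation*}
which has bounded sublevel sets. For $M'>0$ let
\begin{equation*}
\beta(M')=\inf_{\|\zeta\|\le M'}p(\cB(\zeta)|\zeta),\quad
\Gamma(M')=\frac{\sup_{\|z\|\le M'}\psi(z)}{\beta(M')} .
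\end{equation*}
Since $\phi$ and $V$ are bounded on bounded sets, $\beta(M')>0$ and $\Gamma(M')<\infty$.

\begin{theorem}\label{thm:loss}
Under Assumption~\ref{as}, for every primary controller and all $M,M',T$, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\E\sum_{k<T}c(z_k)\le\E\sum_{i<T}c(z_i^\pi)+\E O_T,
\label{eq:loss}
\end{equation}
and
\begin{multline}
\E O_T\le C\sum_{i<T}\Big(\E\big[\psi(z_i^\pi)\one_{\{\|z^\pi_i\|>M'\}}\big]\\
+\Gamma(M')\,\PP(\|z_i^\pi\|>M)\Big).
\label{eq:overhead}
\end{multline}
Suppose in addition that the unprotected loop has a Lyapunov function, that is, there are functions $U_i\ge\psi(z_i^\pi)$ of $(\vartheta,z_0^\pi,\dots,z_i^\pi)$ and constants $\lambda_1\in(0,1)$, $b_1>0$ with
\begin{equation}
\E[U_{i+1}|\vartheta,z_0^\pi,\dots,z_i^\pi]\le\lambda_1U_i+b_1 .
\label{eq:U}
\end{equation}
Then, with a constant $C_1$ that also depends on $\lambda_1,b_1$,
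\begin{equation}
\E O_T\le C_1\sum_{i<T}\E\big[U_i\one_{\{\|z_i^\pi\|>M\}}\big].
\label{eq:overhead2}
\end{equation}
\end{theorem}

\begin{proof}
Each query takes at least one plant step, so the first $T$ plant steps belong to queries $i<T$. A live query $i$ contributes the cost $c(\tilde z_i)$. The fallback steps contribute at most $\E O_T$ in expectation. Since $c\ge0$, Theorem~\ref{thm:transparent} yields~\eqref{eq:loss}.

\paragraph{Price of one diverted query}
Let $I_i$ indicate that query $i$ is diverted, and let $\zeta=\tilde z_i$. At that moment the plant is either at $\tilde x_i$ or in $\cB(0)$. By Lemma~\ref{lem:draw}, the call of $\Draw$ has expected price at most $C\psi(\zeta)$. A hand-back follows with probability $p(\cB(\zeta)|\zeta)\le\min\{1,\gamma\vol\cB(\zeta)\}$. It starts in $\cB(0)$, so its expected price is at most $C(1+1/\vol\cB(\zeta))$. The product of these two bounds is at most $C$, uniformly in $\zeta$. Hence
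\begin{equation}
\E O_T\le C\sum_{i<T}\E[\psi(\tilde z_i)I_i].
\label{eq:perquery}
\end{equation}

\paragraph{General controllers}
A diverted query with $\|\tilde z_i\|\le M'$ ends in a hand-back with conditional probability at least $\beta(M')$. Each hand-back closes a period of diverted queries that began with a query of norm greater than $M$. Counting the hand-backs among the first $T$ queries gives
\begin{equation*}
\beta(M')\sum_{i<T}\PP(I_i=1,\|\tilde z_i\|\le M')\le\sum_{i<T}\PP(\|\tilde z_i\|>M).
\end{equation*}
Split~\eqref{eq:perquery} according to whether $\|\tilde z_i\|\le M'$. Bound the first part by this inequality, and drop $I_i$ from the second. Only the marginal laws of the $\tilde z_i$ remain, and they are those of the $z_i^\pi$. This proves~\eqref{eq:overhead}.

\paragraph{Controllers with a Lyapunov function}
Evaluate $U_i$ on $(\vartheta,\tilde z_0,\dots,\tilde z_i)$. By Theorem~\ref{thm:transparent}, \eqref{eq:U} holds conditionally on $\cF_i$. If $U_i\le2b_1/(1-\lambda_1)$, then $\tilde z_i$ lies in a fixed bounded set, on which the hand-back probability is bounded below. Consider a period that starts at query $i$ and lasts $N$ queries. Lemma~\ref{lem:drift} and $U_i\ge1$ give $\E[\sum_{j<N}U_{i+j}|\cF_i]\le C_1U_i$. A period can start at $i$ only if $\|\tilde z_i\|>M$. Summing over $i<T$ and using~\eqref{eq:perquery} proves~\eqref{eq:overhead2}.
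\end{proof}

\begin{corollary}\label{cor:loss}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If the variables $\psi(z_i^\pi)$ are uniformly integrable, then $\limsup_{M\to\infty}J^{\pi,M}\le J^\pi$.
\item Suppose that $\psi(z)\le C(1+\|z\|^2)$, as in the linear case, and that for some $a\ge1$,
\begin{equation}
\PP(\|z_i^\pi\|>L)\le a\,e^{-L^2/a}\quad\text{for all }i\text{ and }L>0.
\label{eq:subg}
\end{equation}
Then, for all $M$,
\begin{equation}
J^{\pi,M}\le J^\pi+C_a\,e^{-M^2/C_a},
\label{eq:superexp}
\end{equation}
where $C_a$ depends on the controller only through $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Divide~\eqref{eq:loss} and~\eqref{eq:overhead} by $T$. In case~1), both $\E[\psi(z_i^\pi)\one_{\{\|z_i^\pi\|>L\}}]$ and $\PP(\|z_i^\pi\|>L)$ tend to zero uniformly in $i$ as $L\to\infty$. Let $M\to\infty$ and then $M'\to\infty$.

In case~2), \eqref{eq:ball} and~\eqref{eq:expfam} give $\Gamma(M')\le Ce^{CM'^2}$. Take $M'=\epsilon M$ with $C\epsilon^2=1/(2a)$. By~\eqref{eq:subg}, the two terms in~\eqref{eq:overhead} are $O(e^{-\epsilon^2M^2/(2a)})$ and $O(e^{-M^2/(2a)})$, uniformly in $i$.
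\end{proof}

Condition~\eqref{eq:subg} holds for every stabilizing linear controller of a linear plant, static or dynamic. It concerns only the marginals of the unprotected loop, so it can be checked without any reference to switching.

\subsection{Finite total loss with a growing threshold}

A learning algorithm may behave well only with high probability, or almost surely but not in expectation. The next result needs no moment condition on the controller.

\begin{theorem}\label{thm:growing}
Let Assumption~\ref{as} hold, and let query $i$ be tested against $M_i$, where $(M_i)$ is deterministic and nondecreasing. Then Algorithm~\ref{alg:main} is transparent, and~\eqref{eq:safe} holds with $M=M_k$. Almost surely on the event
\begin{equation*}
\mathcal E=\big\{\|\tilde z_i\|\le M_i\text{ for all large }i,\ \ \liminf_i\|\tilde z_i\|<\infty\big\},
\end{equation*}
only finitely many queries are diverted. On $\mathcal E$, the plant trajectory is thus eventually a delayed copy of $(\tilde z_i)$, and
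\begin{equation*}
\sup_T\Big(\sum_{k<T}c(z_k)-\sum_{i<T}c(\tilde z_i)\Big)<\infty .
\end{equation*}
The event $\mathcal E$ has the same probability as in the unprotected loop.
\end{theorem}

\begin{proof}
Transparency and the last claim follow from Theorem~\ref{thm:transparent}. Plant steps up to $k$ belong to queries $i\le k$, so the proof of Theorem~\ref{thm:safe} applies with $M=M_k$.

On $\mathcal E$ there are finitely many threshold crossings, and hence finitely many hand-backs. By L\'evy's conditional Borel--Cantelli lemma, the conditional probabilities of a hand-back are then almost surely summable. Since $\beta(M')>0$, for each integer $M'$ only finitely many diverted queries have $\|\tilde z_i\|\le M'$. For some $M'$, infinitely many queries satisfy this bound. So some query after the last crossing is live, and then all later ones are. The cost difference is at most the cost of the finitely many fallback steps.
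\end{proof}

In the linear case with $M_i=\log(i+2)$, every controller obtains $\E c(z_k)=O(\log^2k)$. On $\mathcal E$, any pathwise regret bound of the unprotected learner holds for the real plant up to an additive random constant.

\section{NECESSITY OF THE DESIGN CHOICES}\label{sec:necessity}

\subsection{Small loss for all controllers requires near-transparency}

One might hope that a small statistical error in each intervention would be harmless. The next theorem shows that the relevant error is the one accumulated over the whole run.

\begin{theorem}\label{thm:needtransparent}
Consider any safeguard for a linear plant, a controller $\pi$ and an integer $N$. Let $\Delta$ be the total variation distance between the laws of $(\vartheta,\tilde x_0,\dots,\tilde x_N)$ with and without the safeguard. For every $\epsilon>0$ there are a stage cost with values in $[0,1]$ and a controller $\pi'$ for which the safeguard increases $J$ by at least $\Delta-\epsilon$. The controller $\pi'$ agrees with $\pi$ on the queries $i<N$, and afterwards applies $K_0\tilde x_i$ plus an offset of norm at most one.
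\end{theorem}

\begin{proof}
Choose an event $G$ in the variables $(\vartheta,\tilde x_0,\dots,\tilde x_N)$ that has some probability $\mu$ without the safeguard and $\mu-\Delta$ with it. Take $L\ge1/\epsilon$ and distinct nonzero vectors $v_1,\dots,v_L\in\RR^m$ of norm at most one. Let $\pi^l$ follow $\pi$ for $i<N$ and use $\tilde u_i=K_0\tilde x_i+v_l\one_G$ afterwards. Let $c^l(z)=\one_{\{u-K_0x\ne v_l\}}$. The unprotected cost of $\pi^l$ under $c^l$ is $1-\mu$.

Run the $L$ safeguarded loops with the same noise and seeds. Outside $G$ they coincide forever, and at each plant step at most one of the costs $c^l$ vanishes. Their $L$ average costs therefore sum to at least $(L-1)(1-\mu+\Delta)$. One of them is at least $1-\mu+\Delta-1/L$.
\end{proof}

If $\pi$ satisfies~\eqref{eq:subg}, then so does $\pi'$, with a constant $a'$ independent of $N$ and $\epsilon$. Indeed, after step $N$ its unprotected state is the sum of $(A+BK_0)^{i-N}x_N$, a bounded term and a Gaussian term of bounded covariance. Now suppose that a safeguard satisfies~\eqref{eq:superexp} uniformly over costs with values in $[0,1]$. Algorithm~\ref{alg:main} does, because one function $V$ serves all these costs. Letting $N\to\infty$, we conclude that for every $\pi$ satisfying~\eqref{eq:subg}, the safeguard changes the law of the controller's \emph{entire} data sequence by at most $C_{a'}e^{-M^2/C_{a'}}$ in total variation.

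\subsection{Transparency requires pausing and overhead}

\begin{theorem}\label{thm:lower}
Let a safeguard be transparent at $(\Theta',W)$ for all $\Theta'$ in a neighborhood of $\Theta$. Let $\tau_T$ be the number of plant steps that it makes before passing $\tilde x_T$ to the controller. Then, for every $\pi$ and $T$,
\begin{equation}
\E\sum_{k<\tau_T}\|\phi(z_k)\|^2\ge\E\sum_{i<T}\|\phi(z_i^\pi)\|^2 .
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
We use the usual change of measure for adaptive experiments (cf.~\cite{kaufmann}). Fix $j\le d$ and a unit vector $v\in\RR^n$. Obtain $\Theta'$ by adding $\epsilon W^{1/2}v$ to column $j$ of $\Theta$, with $\epsilon>0$ small. The Kullback--Leibler divergence between the two transition laws from $z$ is $\frac12\epsilon^2\phi^{(j)}(z)^2$, where $\phi^{(j)}$ is component $j$ of $\phi$.

Consider the record consisting of all random seeds and the plant trajectory up to $\tau_T$. This is a stopping time, and it is finite under both parameters. By the chain rule, the divergence between the two laws of the record is $\frac12\epsilon^2\E\sum_{k<\tau_T}\phi^{(j)}(z_k)^2$. The vector $(\vartheta,\tilde x_0,\dots,\tilde x_T)$ is a function of the record. By transparency, the divergence between its two laws is $\frac12\epsilon^2\E\sum_{i<T}\phi^{(j)}(z_i^\pi)^2$. Apply the data processing inequality and sum over $j$.
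\end{proof}

In the linear case, the plants stabilized by $K_0$ form an open set. Consider any safeguard that is transparent on this set.

First, it cannot both run in real time and be safe. If $\tau_T\le T$ for all $T$ and $\pi$ is a gain $K_1$ with $\rho(A+BK_1)>1$, then the right side of~\eqref{eq:lower} grows exponentially, so $J=\infty$.

Second, suppose that it executes each query at most once, and only if $\|\tilde z_i\|\le M$. Subtracting the executed queries from~\eqref{eq:lower} shows that its remaining plant steps before $\tau_T$ have expected total energy $\sum\|z_k\|^2$ at least
\begin{equation}
\sum_{i<T}\E\big[\|z_i^\pi\|^2\one_{\{\|z_i^\pi\|>M\}}\big].
\label{eq:least}
\end{equation}
For Algorithm~\ref{alg:main}, this expected energy is at most $\E O_T$. If $\pi$ is a static stabilizing gain $K_1$, then~\eqref{eq:U} holds with $U_i$ a multiple of $1+x_i^TP_1x_i$, where $P_1$ is a Lyapunov matrix of $A+BK_1$. For $M\ge1$, the upper bound~\eqref{eq:overhead2} then matches~\eqref{eq:least} up to a factor independent of $M$ and $T$.

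\section{CONCLUSION}\label{sec:conclusion}

For fully observed, linearly parameterized Gaussian plants with a randomized stabilizing fallback, any pausable controller can be given a bounded expected cost without any change to the law of the data it sees. For linear plants, the super-exponential loss bound known for linear controllers extends to every controller with uniformly sub-Gaussian unprotected trajectories. The key step is a parameter-free stopping rule that reconnects the real plant with exactly the right distribution.

Two questions remain open. The trials in $\Stop$ have a very small acceptance probability in high dimension, and we do not know whether an exact hand-back is possible in time polynomial in the dimension. The construction also relies on a finite-dimensional sufficient statistic, which general partially observed plants do not have.

\end{document}
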